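\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\circe}{\mathrm{CIRCE}}
\newcommand{\hcirce}{\widehat{\mathrm{CIRCE}}}

\title{Minimax Rates for Conditionally Invariant Representation Learning\\ with an Offline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

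\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Conditional Independence Regression CovariancE (CIRCE) can be estimated while an encoder is being trained against it. The estimate combines a mini-batch of size $B$ with a regression fitted offline on $M$ holdout points. Its known error bound, $O_p(B^{-1/2}+M^{-(\beta-1)/(2(\beta+p))})$, applies to one fixed encoder and is never faster than $M^{-1/4}$. Under the same assumptions, and changing only the ridge parameter, we prove an error of order $\varepsilon\sqrt{\circe}+\varepsilon^2$, with $\varepsilon=B^{-1/2}+r_M$, simultaneously over a class of encoders. The rate $r_M$ is an explicit function of the metric entropy of the class. It is $M^{-1/2}$ for entropy $u^{-q}$ with $q<2$, it is $M^{-\beta/(2(\beta+p(1-2/q)))}$ for $q>2$, and it is $M^{-\beta/(2(\beta+p))}$ for unrestricted encoders. For periodic Sobolev kernels we prove a lower bound over all offline regression methods which matches up to a constant, for every entropy profile and every level of dependence. We also show that a regression which predicts at the optimal rate cannot attain the optimal CIRCE rate for a fixed encoder.
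\end{abstract}

\section{Introduction}

We study the problem of learning an encoder $\varphi$ of data $X$ that predicts a target $Y$ and satisfies $\varphi(X)\indep Z\mid Y$ for a distractor $Z$. This constraint appears in fairness, domain generalization and causal representation learning. \citet{circe} enforce it with a penalty, CIRCE, built on a characterization of \citet{daudin}. The penalty needs one regression, from $Y$ to features of $Z$. Since that regression does not involve the encoder, it is fitted once on a holdout set and reused throughout training.

The statistical guarantee for this procedure is Theorem 2.7 of \citet{circe}. With $B$ mini-batch points and $M$ holdout points, the estimation error is
\begin{equation}\label{eq:old}
O_p\bigl(B^{-1/2}+M^{-(\beta-1)/(2(\beta+p))}\bigr),
\end{equation}
where $\beta\in(1,2]$ is the smoothness of the regression function and $p\in(0,1]$ is an eigenvalue decay exponent. This bound leaves three questions open.
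\begin{enumerate}
\item Trained encoders. The bound is stated for an encoder fixed in advance. A trained encoder depends on the fitted regression, and can align itself with the errors of that regression. How much does this cost?
\item Rates. The holdout term is at best $M^{-1/4}$, and its exponent vanishes as $\beta\downarrow1$. The bound also does not improve near conditional independence, which is where training is meant to end. What is the correct order?
\item The choice of regression. Could another method do better than kernel ridge regression? Is prediction error, which the original algorithm uses for tuning, the right criterion?
\end{enumerate}

Our main contribution is a pair of matching bounds that answers these questions. Suppose the encoder class has metric entropy at most $H(u)$ at scale $u$, and let $r_M$ solve
\[
\sqrt M\,r=1+\int_0^1\sqrt{\min\{H(u),\,r^{-2p/\beta}\}}\,du .
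\]
With ridge parameter $r_M^{2/\beta}$, the original estimator has error of order
\[
\varepsilon\sqrt{\circe(\varphi)}+\varepsilon^2,\qquad \varepsilon=B^{-1/2}+r_M,
\]
for all encoders in the class at once. Even with no restriction on the class, $r_M$ is smaller than the holdout term in \eqref{eq:old} by a power of $M$. In the worst case, no other offline regression improves this bound by more than a constant, whatever the function $H$.

The rate comes from an asymmetry between the bias and the noise of the regression. The holdout contains no information on how $X$ relates to $Y$, so even a single encoder may be aligned with the bias. The noise averages out against any single encoder, and only a rich class can follow it. The smaller the class, the more the regression should be undersmoothed.

Section~\ref{sec:main} defines the estimator and states the upper and lower bounds. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:examples} computes the rate for several encoder classes. All proofs are in the appendices.

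\section{Estimating the conditional independence regularizer}\label{sec:main}

We first recall CIRCE and the assumptions on the regression. We then define the rate $r_M$, show that ridge regression attains it, and show that it cannot be improved.

\subsection{CIRCE and its offline estimate}

Let $\phi$, $\psi(y)$ and $\psi(z)$ be the feature maps of measurable kernels on the encoder outputs, on $\mathcal Y$ and on $\mathcal Z$. Their reproducing kernel Hilbert spaces (RKHSs) $\HH_X,\HH_Y,\HH_Z$ are separable. All three kernels are bounded, and we scale them so that the bound is $1$. Tensor products carry the Hilbert-Schmidt norm. Write $\mu(y)=\E[\psi(Z)\mid Y=y]$.

\begin{definition}[\citealp{circe}]
For a measurable encoder $\varphi$, let
\[
C_\varphi=\E\bigl[\phi(\varphi(X))\otimes\psi(Y)\otimes(\psi(Z)-\mu(Y))\bigr],\qquad \circe(\varphi)=\|C_\varphi\|^2\le1 .
\]
\end{definition}

For $L^2$-universal kernels, $\circe(\varphi)=0$ exactly when $\varphi(X)\indep Z\mid Y$ \citep[Theorem 2.5]{circe}.

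The holdout $\DD$ consists of $M\ge4$ i.i.d.\ copies of $(Y,Z)$. An \emph{offline regression} is any measurable rule that turns $\DD$ into a square-integrable function $\hat\mu:\mathcal Y\to\HH_Z$. Given $B\ge2$ i.i.d.\ triples $(x_i,y_i,z_i)$, independent of $\DD$, set
\begin{equation}\label{eq:est}
\hcirce(\varphi)=\frac{B}{B-1}\|\hat C_\varphi\|^2,\qquad
\hat C_\varphi=\frac1B\sum_{i=1}^B\phi(\varphi(x_i))\otimes\psi(y_i)\otimes(\psi(z_i)-\hat\mu(y_i)).
\end{equation}
Expanding the square gives $\tr(K_{XX}(K_{YY}\odot\hat K^c_{ZZ}))/(B(B-1))$, the statistic to which \eqref{eq:old} refers. The regression used there is kernel ridge regression,
\[
\hat\mu_\lambda=\operatorname*{arg\,min}_{F\in\HH_Y\otimes\HH_Z}\ \frac1M\sum_{(y,z)\in\DD}\|\psi(z)-F(y)\|^2+\lambda\|F\|^2 .
\]
In this normalization the matrix to be inverted is the holdout Gram matrix plus $M\lambda I$.

Let $T$ be the integral operator of the $Y$ kernel on $L^2(P_Y)$, with positive eigenvalues $s_1\ge s_2\ge\dots$ and orthonormal eigenfunctions $e_i$. It acts coordinatewise on $\HH_Z$-valued functions. We use the standard conditions of \citet{fischer} and \citet{li}:
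\begin{itemize}
\item[] (EVD) $s_i\le c_{\rm ev}\,i^{-1/p}$, with $p\in(0,1]$.
\item[] (EMB) $\sum_i s_i^\alpha e_i(Y)^2\le A^2$ almost surely, with $\alpha\in(0,1]$.
\item[] (SRC) $\mu=T^{\beta/2}\nu$ for some $\nu$ with $\|\nu\|_{L^2}\le R$, with $\beta\in(0,2]$.
\end{itemize}
Condition (EMB) always holds with $\alpha=A=1$. The setting of \eqref{eq:old} is therefore contained in the case $\beta>\alpha$. When $\alpha<1$, this case also includes misspecified regressions, with $\beta<1$.

\subsection{Encoder complexity and the holdout rate}

\begin{definition}[Entropy]
Let $H:(0,1]\to[0,\infty]$ be nonincreasing. A class $\Phi$ of encoders \emph{has entropy $H$ under} a distribution $Q$ if, whenever $H(u)<\infty$, it has a subset of at most $e^{H(u)}$ elements that is a $u$-net for the distance $\|\phi\circ\varphi-\phi\circ\varphi'\|_{L^2(Q)}$.
\end{definition}

A single encoder has $H\equiv0$, and $H\equiv\infty$ imposes no restriction.\footnote{We take classes to be countable so that suprema are measurable. Continuously parametrized classes reduce to this case. For $H\equiv\infty$, Theorem~\ref{th:upper} holds for all measurable encoders: in its proof, replace $\Omega$ by the upper bound $\|\hat\mu_\lambda-\mu\|_{L^2}$.}

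\begin{definition}[Holdout rate]
Let
\begin{equation}\label{eq:rate}
J(n)=1+\int_0^1\sqrt{\min\{H(u),n\}}\,du,
\end{equation}
and let $r_M\in(0,1]$ be the solution of $\sqrt M\,r=J(r^{-2p/\beta})$.
\end{definition}

The function $J$ is continuous and nondecreasing, and $1\le J(n)\le2\sqrt n$ for $n\ge1$. Hence the solution exists, is unique, and satisfies
\begin{equation}\label{eq:range}
M^{-1/2}\le r_M\le 2M^{-\beta/(2(\beta+p))}.
\end{equation}

\subsection{Convergence uniformly over encoders}

We call $\lambda\in(0,1]$ \emph{admissible} if $M\lambda^\alpha\ge40A^2\log(e/\lambda)$, and we write
\[
r(\lambda)=\lambda^{\beta/2}+\frac{J(\lambda^{-p})}{\sqrt M}.
\]
In the upper bounds, $C$ and $M_0$ depend only on the constants in (EVD), (EMB) and (SRC). In particular they do not depend on $H$. The results of this subsection are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
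Assume (EVD), (EMB) and (SRC), and let $\Phi$ have entropy $H$ under $P_X$. Use $\hat\mu=\hat\mu_\lambda$ with an admissible $\lambda$, and put $\varepsilon=B^{-1/2}+r(\lambda)$. There is a function $\Gamma\ge0$ of the holdout, with $\E\Gamma^2\le C$, such that for all $\varphi\in\Phi$ simultaneously,
\begin{equation}\label{eq:upper}
\E\Bigl[\bigl|\hcirce(\varphi)-\circe(\varphi)\bigr|\Bigm|\DD\Bigr]\le2\Gamma\varepsilon\sqrt{\circe(\varphi)}+\Gamma^2\varepsilon^2 .
\end{equation}
If $\beta>\alpha$ and $M\ge M_0$, then $\lambda=r_M^{2/\beta}$ is admissible and gives $r(\lambda)=2r_M$.
\end{theorem}

Let $\hat\varphi\in\Phi$ be chosen in any way from the holdout and from earlier, independent mini-batches. By \eqref{eq:upper} and Cauchy-Schwarz, its expected error on the current mini-batch is at most $C(\varepsilon\sqrt{\E\,\circe(\hat\varphi)}+\varepsilon^2)$. Thus \eqref{eq:old} improves to $O_p(B^{-1/2}+r_M)$, and to $O_p(B^{-1}+r_M^2)$ at conditional independence, and both bounds hold for trained encoders.

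\textbf{Remark.} If $\int_0^1\sqrt{H}<\infty$, no tuning is needed. The choice $\lambda=40\log(M)/M$ is admissible with $\alpha=A=1$ as soon as it is at most $1$. It gives $r(\lambda)=O(M^{-1/2})$ for every $\beta>1$ and every $p$. At $\beta=1$, where \eqref{eq:old} gives no convergence, it gives $O(\sqrt{\log(M)/M})$.

An encoder may also be fitted on the very points at which the statistic is evaluated. This changes only the term in $B$.

\begin{theorem}\label{th:same}
In the setting of Theorem~\ref{th:upper}, suppose $\Phi$ also has entropy $H$ under every finitely supported distribution. With $\bar\varepsilon=J(B)/\sqrt B+r(\lambda)$,
\[
\E\sup_{\varphi\in\Phi}\Bigl(\hcirce(\varphi)^{1/2}-\circe(\varphi)^{1/2}\Bigr)^2\le C\bar\varepsilon^{\,2}.
\]
\end{theorem}

\begin{corollary}\label{cor:train}
In the setting of Theorem~\ref{th:same}, let $\hat\varphi$ minimize $\hat L(\varphi)+\gamma\,\hcirce(\varphi)$ over $\Phi$, where $\gamma>0$ and the training loss $\hat L$ takes values in $[0,1]$. If some $\varphi_*\in\Phi$ satisfies $\varphi_*(X)\indep Z\mid Y$, then
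\[
\E\,\circe(\hat\varphi)\le2/\gamma+C\bar\varepsilon^{\,2},\qquad \E[\hat L(\hat\varphi)-\hat L(\varphi_*)]\le C\gamma\bar\varepsilon^{\,2}.
\]
\end{corollary}

\subsection{Optimality among offline regressions}\label{sec:lower}

We now allow any offline regression in \eqref{eq:est}. For $\rho\in[0,1]$, its risk at dependence level $\rho$ is
\[
\mathcal R_\rho(\hat\mu;P,\Phi)=\E\sup_{\varphi\in\Phi:\ \circe(\varphi)\le\rho^2}\E\Bigl[\bigl|\hcirce(\varphi)-\circe(\varphi)\bigr|\Bigm|\DD\Bigr],
\]
where $P$ is the law of $(X,Y,Z)$ and an empty supremum is $0$.

For the lower bounds we fix the kernels. Those on the encoder output and on $Z$ are Gaussian kernels on $\RR$. The kernel on $Y$ is a periodic Sobolev kernel: it is translation invariant on $\TT^d=\RR^d/\mathbb Z^d$, and its Fourier coefficients lie between two positive multiples of $(1+|l|)^{-d/p}$, $l\in\mathbb Z^d$, where $p\in(0,1)$. For uniform $Y$, (EVD) holds with this $p$, and (EMB) holds for every $\alpha\in(p,1]$ because $\sum_l(1+|l|)^{-\alpha d/p}<\infty$.

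Let $\bar k>0$ be the Fourier coefficient at $l=0$. Fix $\beta\in(0,2]$ and $R>\bar k^{-\beta/2}$, so that constant embeddings lie strictly inside the ball in (SRC). Let $\mathcal M(H)$ be the set of pairs $(P,\Phi)$ such that $Y$ is uniform, (SRC) holds, and $\Phi$ has entropy $H$ under $P_X$.

\begin{theorem}\label{th:lower}
There is $c>0$, depending only on the kernels, $\beta$ and $R$, such that for all $H$, $M\ge4$, $B\ge2$ and $\rho\in[0,1]$,
\[
\inf_{\hat\mu}\ \sup_{(P,\Phi)\in\mathcal M(H)}\mathcal R_\rho(\hat\mu;P,\Phi)\ \ge\ c\,(\rho\,\varepsilon_*+\varepsilon_*^2),\qquad \varepsilon_*=B^{-1/2}+r_M .
\]
The infimum is over all offline regressions. For given $M$ and $H$, the bound holds with one finite class $\Phi$, which the regression may know. If $\beta>p$ and $M\ge M_0$, ridge regression attains the bound up to a constant, by Theorem~\ref{th:upper}.
\end{theorem}

The two bounds match without logarithmic factors, and $H$ need not be regular in any way. For the proof we put random signs on small bumps in $\mu$. A regression that ignores the bumps is exposed by a fixed encoder. A regression that follows them must correlate with a likelihood ratio on blocks of bumps, and it must do so at every sufficiently fine block size. We build encoders that collect these correlations over all block sizes, which recovers the whole integral in \eqref{eq:rate}. See Appendix~\ref{app:lower}.

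The same construction answers the question about tuning. Write $\eta_M=M^{-\beta/(2(\beta+p))}$ for the optimal $L^2$ rate of estimating $\mu$ \citep{li}.

\begin{prop}\label{prop:tuning}
In the setting of Theorem~\ref{th:lower}, suppose an offline regression satisfies $\E\|\hat\mu-\mu\|_{L^2}^2\le C_0\eta_M^2$ for every $P$ with uniform $Y$ and (SRC). Then for each $\rho\in[0,1]$ there are such a $P$ and a fixed encoder $\varphi$ with $\circe(\varphi)\le\rho^2$ for which, for every $B\ge2$,
\[
\E\bigl|\hcirce(\varphi)-\circe(\varphi)\bigr|\ge c\,(\rho\,\eta_M+\eta_M^2).
\]
Here $c>0$ depends only on $C_0$, the kernels, $\beta$ and $R$.
\end{prop}

For $\beta>p$, the optimal holdout rate for a fixed encoder is $M^{-1/2}$. Any tuning rule that achieves the optimal prediction rate therefore loses a power of $M$ in the worst case.

\section{Related work}\label{sec:related}

We start with kernel measures of conditional dependence. The estimator and the model are those of \citet{circe}, whose proof of \eqref{eq:old} passes through the RKHS norm of $\hat\mu_\lambda-\mu$. The same norm underlies the bias bounds of \citet{splitkci} for the KCI statistic of \citet{zhang} and its split version. \citet{he} relate regression errors to the validity of the KCI test. \citet{tang} use sharper rates for regression operators to derive the null law of such a statistic, and \citet{bergen} allow regression methods other than ridge. These tests, like that of \citet{shah}, regress both variables on $Y$. They concern fixed variables, and the second regression would have to be refitted whenever the encoder changes. Bounds that are uniform over learned features are available for marginal statistics such as HSIC \citep{ni,xu}, where there is no regression step.

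The two extreme cases of our upper bound have close precedents. It is classical that undersmoothing can make a plug-in estimate of one functional converge at the parametric rate \citep{goldstein,newey}. \citet{hirshberg} prove this for kernel ridge regression with no smoothness assumption on the representer of the functional; see also \citet{tuo}. Our rate $M^{-1/2}$ for $H\equiv0$ is a Hilbert-valued form of that phenomenon. For $H\equiv\infty$, the holdout rate follows from the $L^2$ rate of \citet{li} and Cauchy-Schwarz. What we add is the rate for every encoder class between these extremes, and its optimality over all offline regressions.

The closest precedent for the lower bounds is \citet{bickel}. They show that a rate-optimal nonparametric estimator cannot be plugged efficiently into all bounded linear functionals, and Proposition~\ref{prop:tuning} is a quantitative version of their observation for CIRCE. \citet{derumigny} give general lower bounds on the trade-off between bias and variance. Our problem also resembles estimation under an integral probability metric \citep{liang}. There the test functions form a known smoothness class, and the rate in our notation is $M^{-(\beta+2p/q)/(2(\beta+p))}$ for entropy $u^{-q}$, $q>2$. Our test functions $y\mapsto\E[\phi(\varphi(X))\mid Y=y]$ are unknown to the regression and need not be smooth. The minimax rate is then strictly slower for $2<q<\infty$.

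Several of our tools are standard. The upper bound uses the operator analysis of ridge regression \citep{caponnetto,fischer} and chaining \citep{dudley}. The lower bound starts from Assouad's hypercube of bumps, and uses Le Cam's two-point method for a mini-batch term \citep[Chapter 2]{tsybakov}.

\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} evaluates \eqref{eq:rate} for common entropy profiles. For $H(u)=u^{-q}$, split the integral at $u=n^{-1/q}$. For $H(u)=W\log(e/u)$ with $W\ge1$, the integral lies between $\sqrt{\min\{W,n\}}$ and $\sqrt{\min\{2W,n\}}$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Encoders & $H(u)$ & Order of $J(n)$ & Order of $r_M$\\
\midrule
Fixed & $0$ & $1$ & $M^{-1/2}$\\
Parametric & $W\log(e/u)$ & $\sqrt{\min\{W,n\}}$ & $\min\{\sqrt{W/M},\,M^{-\beta/(2(\beta+p))}\}$\\
Nonparametric, $q<2$ & $u^{-q}$ & $1$ & $M^{-1/2}$\\
Nonparametric, $q=2$ & $u^{-2}$ & $\log(en)$ & $M^{-1/2}\log M$\\
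Nonparametric, $q>2$ & $u^{-q}$ & $n^{1/2-1/q}$ & $M^{-\beta/(2(\beta+p(1-2/q)))}$\\
Unrestricted & $\infty$ & $\sqrt n$ & $M^{-\beta/(2(\beta+p))}$\\
\bottomrule
\end{tabular}
\caption{Holdout rates. The earlier bound, for a fixed encoder, is $M^{-(\beta-1)/(2(\beta+p))}$. Every row is sharp in the sense of Theorem~\ref{th:lower}, including the logarithm at $q=2$.}
\label{tab:rates}
\end{table}

\paragraph{Neural networks.} Suppose the encoder has $m$ weights in the Euclidean unit ball, and $\phi(\varphi(x))$ is $K$-Lipschitz in the weights for every $x$. The volume bound gives entropy $m\log(1+2K/u)$, so the parametric row applies with $W=m\log(e+2K)$. The rate grows with the size of the network until $W$ reaches $M^{p/(\beta+p)}$. Further parameters cost nothing in the holdout term.

\paragraph{Holdout size.} For $r\in(0,1]$, we have $r_M\le r$ exactly when $M\ge J(r^{-2p/\beta})^2/r^2$. Take $\beta=2$ and $p=1/2$, and ask that the holdout error match the mini-batch error $B^{-1/2}$. The bound \eqref{eq:old} calls for $M$ of order $B^{5/2}$. The necessary and sufficient order is $B$ for $q<2$, $B^{9/8}$ for $q=4$, and $B^{5/4}$ for unrestricted encoders.

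\section{Discussion}

We have found the minimax error of CIRCE with an offline regression, as a function of the two sample sizes, the strength of the dependence and the entropy of the encoder class. Ridge regression attains it. The ridge parameter should reflect the encoders that will be trained, and for small classes it should be far below the value that is best for prediction.

The lower bound concerns statistics of the form \eqref{eq:est}, for periodic Sobolev kernels and the worst class of a given entropy. A particular class may be easier, and methods that refit a regression during training are not covered. We do not claim optimality when $\beta\le\alpha$. Finally, when $\int_0^1\sqrt H=\infty$, our ridge parameter depends on $\beta$ and $p$, as does the one behind \eqref{eq:old}. Whether it can be chosen from the holdout alone is a question for future work.

\begin{thebibliography}{99}\small
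\bibitem[Bergen et~al.(2026)]{bergen} L.~Bergen, D.~Sejdinovic, and V.~Didelez. The generalised kernel covariance measure. arXiv:2604.03721, 2026.
\bibitem[Bickel and Ritov(2003)]{bickel} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31:1033--1053, 2003.
\bibitem[Caponnetto and De~Vito(2007)]{caponnetto} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.
\bibitem[Daudin(1980)]{daudin} J.~J. Daudin. Partial association measures and an application to qualitative regression. \emph{Biometrika}, 67:581--590, 1980.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51, 2023.
\bibitem[Dudley(1967)]{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.
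\bibitem[Fischer and Steinwart(2020)]{fischer} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR}, 21, 2020.
\bibitem[Goldstein and Messer(1992)]{goldstein} L.~Goldstein and K.~Messer. Optimal plug-in estimators for nonparametric functional estimation. \emph{Annals of Statistics}, 20:1306--1328, 1992.
\bibitem[He et~al.(2025)]{he} Z.~He, R.~Pogodin, Y.~Li, N.~Deka, A.~Gretton, and D.~J. Sutherland. On the hardness of conditional independence testing in practice. \emph{NeurIPS}, 2025. arXiv:2512.14000.
\bibitem[Hirshberg et~al.(2019)]{hirshberg} D.~A. Hirshberg, A.~Maleki, and J.~Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.
\bibitem[Li et~al.(2022)]{li} Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton. Optimal rates for regularized conditional mean embedding learning. \emph{NeurIPS}, 2022. arXiv:2208.01711.
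\bibitem[Liang(2021)]{liang} T.~Liang. How well generative adversarial networks learn distributions. \emph{JMLR}, 22, 2021.
\bibitem[Newey and Robins(2018)]{newey} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem[Ni and Huo(2024)]{ni} Y.~Ni and X.~Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
\bibitem[Pogodin et~al.(2023)]{circe} R.~Pogodin, N.~Deka, Y.~Li, D.~J. Sutherland, V.~Veitch, and A.~Gretton. Efficient conditionally invariant representation learning. \emph{ICLR}, 2023. arXiv:2212.08645.
\bibitem[Pogodin et~al.(2024)]{splitkci} R.~Pogodin, A.~Schrab, Y.~Li, D.~J. Sutherland, and A.~Gretton. Practical kernel tests of conditional independence. arXiv:2402.13196, 2024.
\bibitem[Shah and Peters(2020)]{shah} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.
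\bibitem[Tang and Li(2026)]{tang} Y.~Tang and B.~Li. A reproducing-kernel-based nonparametric test for conditional independence of functional data. arXiv:2603.13704, 2026.
\bibitem[Tropp(2015)]{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Tuo and Zou(2024)]{tuo} R.~Tuo and L.~Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
\bibitem[Xu et~al.(2024)]{xu} N.~Xu, F.~Liu, and D.~J. Sutherland. Learning representations for independence testing. arXiv:2409.06890, 2024.
\bibitem[Zhang et~al.(2011)]{zhang} K.~Zhang, J.~Peters, D.~Janzing, and B.~Sch\"olkopf. Kernel-based conditional independence test and application in causal discovery. \emph{UAI}, 2011.
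\end{thebibliography}

\appendix
\section*{Appendices}

\section{Preliminaries}

We first isolate the effect of the holdout. Put $g_\varphi(y)=\E[\phi(\varphi(X))\mid Y=y]\otimes\psi(y)$. For any offline regression,
\begin{equation}\label{eq:Delta}
\E[\hat C_\varphi\mid\DD]=C_\varphi+\Delta_\varphi,\qquad \Delta_\varphi=\int g_\varphi\otimes(\mu-\hat\mu)\,dP_Y .
\end{equation}
By Jensen's inequality, $\|g_\varphi\|_{L^2}\le1$ and $\|g_\varphi-g_{\varphi'}\|_{L^2}\le\|\phi\circ\varphi-\phi\circ\varphi'\|_{L^2(P_X)}$. Nets of $\Phi$ therefore give nets of $\{g_\varphi\}$. We will often use the Cauchy-Schwarz bound $\|\int g\otimes h\,dP_Y\|\le\|g\|_{L^2}\|h\|_{L^2}$.

The next lemma is Dudley's chaining argument, stopped at the scale where the entropy exceeds the effective dimension of the process.

\begin{lemma}\label{lem:chain}
Let $\xi_i=\zeta_i-\E\zeta_i$, for finitely many independent random elements $\zeta_i$ of the unit ball of a separable Hilbert space. Let $a_i$ be linear maps from a normed space to a Hilbert space, and put $V(g)=\sum_ia_i(g)\otimes\xi_i$. Suppose there are $\varsigma,n\ge0$ and a random variable $\Xi$ such that, for all $g$,
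\[
\sum_i\|a_i(g)\|^2\le\varsigma^2\|g\|^2,\qquad \|V(g)\|\le\Xi\|g\|,\qquad \E\,\Xi^2\le\varsigma^2n .
\]
Let $\mathcal G$ be a countable subset of the unit ball that contains a $u$-net of size at most $e^{H(u)}$ whenever $H(u)<\infty$. Then $\E\sup_{g\in\mathcal G}\|V(g)\|^2\le C\varsigma^2J(n)^2$ for a universal $C$.
\end{lemma}

\begin{proof}
By independence, $\E\|V(g)\|^2\le\varsigma^2\|g\|^2$. Changing $\zeta_i$ moves $\|V(g)\|$ by at most $2\|a_i(g)\|$, so McDiarmid's inequality gives
\[
\PP\bigl(\|V(g)\|>\varsigma\|g\|(1+\sqrt{2t})\bigr)\le e^{-t},\qquad t>0 .
\]
For a finite set $\mathcal F$ of elements of norm at most $u$, a union bound and integration in $t$ yield
\begin{equation}\label{eq:finite}
\Bigl(\E\max_{g\in\mathcal F}\|V(g)\|^2\Bigr)^{1/2}\le C\varsigma u\bigl(1+\sqrt{\log|\mathcal F|}\bigr).
\end{equation}

If $H(1)>n$, then $J(n)\ge\sqrt n$ and the bound $\|V(g)\|\le\Xi$ suffices. Otherwise take an integer $K\ge0$ with $H(2^{-K})\le n$. For $k\le K$, let $\pi_kg$ be a nearest point to $g$ in the $2^{-k}$-net, and write
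\[
g=\pi_0g+\sum_{k=1}^K(\pi_kg-\pi_{k-1}g)+(g-\pi_Kg).
\]
The $k$th increment has norm at most $3\cdot2^{-k}$ and takes at most $e^{2H(2^{-k})}$ values. Apply \eqref{eq:finite} to $\pi_0g$ and to the increments, and use $\Xi$ for the remainder:
\[
\Bigl(\E\sup_{g\in\mathcal G}\|V(g)\|^2\Bigr)^{1/2}\le C\varsigma\sum_{k=0}^K2^{-k}\Bigl(1+\sqrt{H(2^{-k})}\Bigr)+\varsigma2^{-K}\sqrt n .
\]
For $k\le K$, monotonicity gives $2^{-k}\sqrt{H(2^{-k})}\le2\int_{2^{-k-1}}^{2^{-k}}\sqrt{\min\{H,n\}}$, so the sum is at most $2J(n)$. If every $K$ is allowed, let $K\to\infty$. If not, take the largest one. Then $H>n$ on $(0,2^{-K-1}]$, so $2^{-K}\sqrt n\le2J(n)$.
\end{proof}

\section{Proofs for the estimator}\label{app:upper}

\subsection{The holdout regression}

In this subsection $(y_i,z_i)_{i\le M}$ are the holdout points and $\lambda$ is admissible. Define
\[
\Sigma=\E[\psi(Y)\otimes\psi(Y)],\qquad \hat\Sigma=\frac1M\sum_i\psi(y_i)\otimes\psi(y_i),\qquad \Sigma_\lambda=\Sigma+\lambda I,\qquad\hat\Sigma_\lambda=\hat\Sigma+\lambda I .
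\]
If $\iota:\HH_Y\to L^2(P_Y)$ is the inclusion, then $\Sigma=\iota^*\iota$ and $T=\iota\iota^*$. Operators on $\HH_Y$ act on the first factor of $\HH_Y\otimes\HH_Z$.

Put $v_i=\Sigma_\lambda^{-1/2}\psi(y_i)$ and $\ell=A^2\lambda^{-\alpha}$, so that $\ell\le M/40$. Since $s/(s+\lambda)\le(s/\lambda)^\alpha$, (EMB) gives
\[
\|v_i\|^2=\sum_j\frac{s_j}{s_j+\lambda}e_j(y_i)^2\le\ell\quad\text{almost surely.}
\]
The effective dimension $\mathcal N=\E\|v_i\|^2=\sum_js_j/(s_j+\lambda)$ satisfies
\begin{equation}\label{eq:effdim}
\mathcal N\le\min\{\ell,\ \lambda^{-1},\ C\lambda^{-p}\}.
\end{equation}
The second bound uses $\sum_js_j\le1$, and gives the third when $p=1$. For $p<1$, the third follows from (EVD) by splitting the sum at $j=\lambda^{-p}$.

\begin{lemma}\label{lem:event}
The event $\mathcal E=\{\hat\Sigma_\lambda\succeq\frac12\Sigma_\lambda\}$ has probability at least $1-\lambda^3$.
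\end{lemma}

\begin{proof}
We use Theorem 7.7.1 of \citet{tropp}. It states that if $X_i$ are independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le b$ and $\sum_i\E X_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+b/3$,
\[
\PP\Bigl(\lambda_{\max}\Bigl(\sum_iX_i\Bigr)\ge t\Bigr)\le\frac{4\,\tr V}{\|V\|}\exp\Bigl(-\frac{t^2/2}{\|V\|+bt/3}\Bigr),
\]
where $\|\cdot\|$ is the operator norm.

Suppose first that $\HH_Y$ has finite dimension. Let $Q=\E[v_1\otimes v_1]\preceq I$ and $X_i=(Q-v_i\otimes v_i)/M$. Then $\Sigma_\lambda^{-1/2}\hat\Sigma_\lambda\Sigma_\lambda^{-1/2}=I-\sum_iX_i$, so $\mathcal E^c=\{\lambda_{\max}(\sum_iX_i)>1/2\}$. We have $\lambda_{\max}(X_i)\le\ell/M$ and $\sum_i\E X_i^2\preceq(\ell/M)Q$. Let $V$ be $\ell/M$ times the matrix obtained from $Q$ by raising its top eigenvalue to $1$. Then $\|V\|=\ell/M\le1/40$ and $\tr V/\|V\|\le1+\mathcal N\le2/\lambda$. Taking $t=1/2$ and using admissibility,
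\[
\PP(\mathcal E^c)\le\frac8\lambda\exp\Bigl(-\frac{3M}{28\ell}\Bigr)\le\frac8\lambda\Bigl(\frac\lambda e\Bigr)^4\le\lambda^3 .
\]
In infinite dimension, apply this argument to the projections of the $v_i$ onto increasing finite-dimensional subspaces with dense union. The corresponding events increase to $\mathcal E^c$.
\end{proof}

\begin{lemma}\label{lem:holdout}
For $\hat\mu=\hat\mu_\lambda$ and $\Omega=\sup_{\varphi\in\Phi}\|\Delta_\varphi\|$,
\[
\E\|\hat\mu_\lambda-\mu\|_{L^2}^2\le C(\lambda^\beta+\mathcal N/M),\qquad \E\,\Omega^2\le Cr(\lambda)^2 .
\]
\end{lemma}

\begin{proof}
With $w_i=M^{-1}\hat\Sigma_\lambda^{-1}\psi(y_i)$, the ridge solution is $\hat\mu_\lambda=\sum_iw_i\otimes\psi(z_i)$. We split it as
\[
\hat\mu_\lambda=\bar\mu+\sum_iw_i\otimes\xi_i,\qquad\bar\mu=\sum_iw_i\otimes\mu(y_i),\qquad\xi_i=\psi(z_i)-\mu(y_i).
\]

\emph{Outside $\mathcal E$.} Comparing the ridge objective at $\hat\mu_\lambda$ and at $0$ gives $\lambda\|\hat\mu_\lambda\|^2\le1$. Hence $\Omega^2\le\|\hat\mu_\lambda-\mu\|_{L^2}^2\le4/\lambda$. By Lemma~\ref{lem:event}, $\mathcal E^c$ contributes at most $4\lambda^2\le4\lambda^\beta$ to either expectation.

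\emph{Bias.} Let $\mu_\lambda=\Sigma_\lambda^{-1}\E[\psi(Y)\otimes\mu(Y)]$ and $h=\mu-\mu_\lambda$. In $L^2$ we have $h=\lambda(T+\lambda)^{-1}T^{\beta/2}\nu$, so $\|h\|_{L^2}\le R\lambda^{\beta/2}$. Also $\E[\psi(Y)\otimes h(Y)]=\lambda\mu_\lambda$, and therefore
\[
\bar\mu-\mu_\lambda=\hat\Sigma_\lambda^{-1}\Bigl(\frac1M\sum_i\psi(y_i)\otimes h(y_i)-\E[\psi(Y)\otimes h(Y)]\Bigr).
\]
On $\mathcal E$, the operator $\Sigma_\lambda^{1/2}\hat\Sigma_\lambda^{-1}\Sigma_\lambda^{1/2}$ has operator norm at most $2$. Since $\|F\|_{L^2}\le\|\Sigma_\lambda^{1/2}F\|$,
\[
\E\bigl[\one_{\mathcal E}\|\bar\mu-\mu_\lambda\|_{L^2}^2\bigr]\le\frac4M\E\|v_1\otimes h(y_1)\|^2\le\frac{4\ell}M\|h\|_{L^2}^2\le\|h\|_{L^2}^2 .
\]
It follows that
\begin{equation}\label{eq:bias}
\E\bigl[\one_{\mathcal E}\|\bar\mu-\mu\|_{L^2}^2\bigr]\le4R^2\lambda^\beta .
\end{equation}

\emph{Noise.} Condition on $y_1,\dots,y_M$ such that $\mathcal E$ holds. The $\xi_i$ are then independent and of the form required by Lemma~\ref{lem:chain}. As operators on $L^2(P_Y)$,
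\begin{equation}\label{eq:weights}
\sum_i\iota w_i\otimes\iota w_i=\frac1M\iota\hat\Sigma_\lambda^{-1}\hat\Sigma\hat\Sigma_\lambda^{-1}\iota^*\preceq\frac1M\iota\hat\Sigma_\lambda^{-1}\iota^*\preceq\frac2M\iota\Sigma_\lambda^{-1}\iota^*=\frac2MT(T+\lambda)^{-1}.
\end{equation}
For $g\in L^2(P_Y;\HH_X\otimes\HH_Y)$, put $a_i(g)=\int w_i\,g\,dP_Y$ and $V(g)=\sum_ia_i(g)\otimes\xi_i$. Applying \eqref{eq:weights} to each coordinate of $g$ gives $\sum_i\|a_i(g)\|^2\le(2/M)\|g\|_{L^2}^2$. Moreover $\|V(g)\|\le\Xi\|g\|_{L^2}$ with $\Xi=\|\sum_iw_i\otimes\xi_i\|_{L^2}$. Taking the trace in \eqref{eq:weights},
\[
\E[\Xi^2\mid y_1,\dots,y_M]\le\sum_i\|w_i\|_{L^2}^2\le2\mathcal N/M .
\]
Together with \eqref{eq:bias}, this proves the first claim.

Lemma~\ref{lem:chain} applies with $\varsigma^2=2/M$ and $n=\mathcal N$, and gives $\E[\one_{\mathcal E}\sup_\varphi\|V(g_\varphi)\|^2]\le CJ(\mathcal N)^2/M$. Since $J(cn)\le\sqrt c\,J(n)$ for $c\ge1$, \eqref{eq:effdim} gives $J(\mathcal N)\le CJ(\lambda^{-p})$. The second claim now follows from \eqref{eq:bias} and $\Omega\le\|\bar\mu-\mu\|_{L^2}+\sup_\varphi\|V(g_\varphi)\|$.
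\end{proof}

\subsection{The CIRCE statistic}

Now $(x_i,y_i,z_i)_{i\le B}$ are the points in \eqref{eq:est}. Put $v^2=1+\|\hat\mu_\lambda-\mu\|_{L^2}^2$. Then $\E[\|\psi(z_i)-\hat\mu_\lambda(y_i)\|^2\mid\DD]\le v^2$, and $\E v^2\le C$ by Lemma~\ref{lem:holdout} and \eqref{eq:effdim}. Let
\[
\mathrm{err}(\varphi)=\bigl|\hcirce(\varphi)^{1/2}-\circe(\varphi)^{1/2}\bigr|.
\]
Since $\sqrt{B/(B-1)}\le\min\{\sqrt2,1+1/B\}$ and $\|C_\varphi\|\le1$,
\begin{equation}\label{eq:root}
\mathrm{err}(\varphi)^2\le\bigl(\sqrt2\|\hat C_\varphi-C_\varphi\|+1/B\bigr)^2\le4\|\hat C_\varphi-C_\varphi\|^2+2/B^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Given $\DD$, the operator $\hat C_\varphi$ is an average of $B$ i.i.d.\ terms with mean $C_\varphi+\Delta_\varphi$ and second moment at most $v^2$. By \eqref{eq:root}, for all $\varphi\in\Phi$,
\[
\E[\mathrm{err}(\varphi)^2\mid\DD]\le4\Omega^2+4v^2/B+2/B^2=:\Gamma^2\varepsilon^2 .
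\]
Lemma~\ref{lem:holdout} gives $\E\Gamma^2\le C$. Then \eqref{eq:upper} follows from
\[
|\hcirce(\varphi)-\circe(\varphi)|\le2\,\mathrm{err}(\varphi)\sqrt{\circe(\varphi)}+\mathrm{err}(\varphi)^2 .
\]
For $\lambda=r_M^{2/\beta}$, both terms of $r(\lambda)$ equal $r_M$. By \eqref{eq:range}, $\lambda\ge M^{-1/\beta}$. So $\lambda$ is admissible once $M^{1-\alpha/\beta}\ge40A^2(1+\beta^{-1}\log M)$, which holds for large $M$ when $\beta>\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:same}]
Put $\omega_i=\psi(y_i)\otimes(\psi(z_i)-\hat\mu_\lambda(y_i))$ and $a_i(g)=g(x_i)\otimes\omega_i/B$. Let $\xi_i$ be independent fair signs and $V(g)=\sum_i\xi_ia_i(g)$. Symmetrization, conditionally on $\DD$, gives
\[
\E\sup_\varphi\|\hat C_\varphi-C_\varphi-\Delta_\varphi\|^2\le4\,\E\sup_\varphi\|V(\phi\circ\varphi)\|^2 .
\]
Condition on both samples and let $\hat v^2=B^{-1}\sum_i\|\omega_i\|^2$. If $\hat v=0$, then $V=0$. Otherwise let $Q$ put mass $\|\omega_i\|^2/(B\hat v^2)$ on $x_i$. Then $\sum_i\|a_i(g)\|^2=(\hat v^2/B)\|g\|_{L^2(Q)}^2$, and $\|V(g)\|\le\hat v\|g\|_{L^2(Q)}$ by Cauchy-Schwarz. Lemma~\ref{lem:chain} applies with $\varsigma^2=\hat v^2/B$ and $n=B$. As $\E\hat v^2\le\E v^2\le C$, the right-hand side above is at most $CJ(B)^2/B$. Combining this with Lemma~\ref{lem:holdout} and \eqref{eq:root} finishes the proof.
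\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Let $e_*=\sup_\varphi\mathrm{err}(\varphi)$. Since $\circe(\varphi_*)=0$, we have $\hcirce(\varphi_*)\le e_*^2$, and so
\[
\hat L(\hat\varphi)+\gamma\,\hcirce(\hat\varphi)\le\hat L(\varphi_*)+\gamma e_*^2 .
\]
Thus $\hat L(\hat\varphi)-\hat L(\varphi_*)\le\gamma e_*^2$ and $\circe(\hat\varphi)\le2\,\hcirce(\hat\varphi)+2e_*^2\le2/\gamma+4e_*^2$. Take expectations and use Theorem~\ref{th:same}.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We use the kernels of Section~\ref{sec:lower}. Constants depend only on these kernels, $\beta$ and $R$. Integrals and $L^2$ norms over $\TT^d$ refer to the uniform law.

\subsection{The distributions}\label{app:dist}

Let $N=2^L$ be the smallest power of $2^d$ with $N\ge r_M^{-2p/\beta}$. Fix a smooth $b$ with compact support in $(0,1)^d$, $|b|\le1$ and $\kappa=\int b^2>0$. Split $\TT^d$ into $N$ equal cubes. Let $b_j$ be the copy of $b$ moved to the $j$th cube by a translation and a dilation of its argument. For $\theta\in\{\pm1\}^N$, put $U_\theta=\sum_j\theta_jb_j$. Then $|U_\theta|\le1$, and $U_\theta^2$ has integral $\kappa/N$ on each cube.

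The supports are disjoint, so the Sobolev norm of $U_\theta$ of integer order $m$ is at most $C_mN^{m/d}$. H\"older's inequality on the Fourier coefficients extends this to real $m\ge0$. Taking $m=\beta d/(2p)$ gives
\begin{equation}\label{eq:sobolev}
\|T^{-\beta/2}U_\theta\|_{L^2}\le CN^{\beta/(2p)} .
\end{equation}

Our distributions are indexed by $\theta$, by $\sigma\in\{0,1\}$ and by $\tau,\varrho\in[0,1/2]$. Let $Y$ be uniform, and let $Z$ and $S$ take values in $\{\pm1\}$, with
\[
\E[Z\mid Y]=\tau U_\theta(Y),\qquad \E[S\mid Y,Z]=\frac{\varrho Z}{1+\tau ZU_\theta(Y)} .
\]
Both conditional means lie in $[-1,1]$. Summing over the two values of $Z$ gives
\begin{equation}\label{eq:S}
\E[S\mid Y]=0,\qquad\E[SZ\mid Y]=\varrho .
\end{equation}
Let $O\in\{0,1\}$ be an independent fair coin, and set $X=(O,S,Y,U_\theta(Y),\sigma)$. The law of the holdout depends only on $\theta$ and $\tau$.

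In $\HH_Z$, put $\psi_\pm=(\psi(1)\pm\psi(-1))/2$. Then $\psi(Z)=\psi_++Z\psi_-$ and $\mu=\psi_++\tau U_\theta\psi_-$. By \eqref{eq:sobolev},
\begin{equation}\label{eq:src}
\|T^{-\beta/2}\mu\|_{L^2}\le\bar k^{-\beta/2}+C\tau N^{\beta/(2p)} .
\end{equation}
Since $N<2^dr_M^{-2p/\beta}$, there is a constant $c_0\in(0,1/44]$ such that (SRC) holds whenever $\tau\le c_0r_M$.

\subsection{The encoders}

For $0\le k\le L$, divide the cubes into $2^k$ groups of equal size. We call the union of a group a \emph{block}, and write $\mathcal I_k$ for the set of these $2^k$ blocks. With $\sup\emptyset=0$ and $u_{L+1}=0$, define for $0\le k\le L$
\[
u_k=\sup\{u\in(0,1]:H(u)\ge6\cdot2^k\},\qquad\delta_k=\frac{u_k-u_{k+1}}2,
\]
\[
\Lambda=\sum_{k=0}^L\delta_k2^{k/2},\qquad\Lambda_1=\max\{1,\Lambda\},\qquad\omega_k=\frac{\delta_k2^{k/2}}{\Lambda_1}.
\]
Then $\delta_k\ge0$, $\sum_k\delta_k\le1/2$ and $\sum_k\omega_k\le1$. We have $\min\{H,N\}\le12\cdot2^k$ on $(u_{k+1},u_k)$, and $H<6$ on $(u_0,1]$. Hence
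\begin{equation}\label{eq:Lambda}
\sqrt M\,r_M\le J(N)\le1+\sqrt6+2\sqrt{12}\,\Lambda\le11\Lambda_1 .
\end{equation}

Let $\mathcal A_k$ be the set of functions $a:\TT^d\to\delta_k\mathbb Z$ that are constant on each block of $\mathcal I_k$ and satisfy
\[
\|a\|_\infty\le\omega_k+\delta_k,\qquad\|a\|_{L^2}\le2\delta_k .
\]
Each $\mathcal A_k$ contains $0$. Let $\mathcal A=\mathcal A_0+\dots+\mathcal A_L$. Its elements are bounded by $3/2$.

In $\HH_X$, put $f=(\phi(1)-\phi(-1))/2$. As a function on $\RR$, $f$ is smooth and odd, with $f'(0)>0$. The Gaussian feature map is Lipschitz. So for a small constant $c_1>0$, the local inverse $\chi(t)=f^{-1}(c_1t)$ is defined on $[-3,3]$, and $\phi\circ\chi$ is $1$-Lipschitz there. We take $\Phi=\{\varphi_a:a\in\mathcal A\}$, where
\[
\varphi_a(o,s,y,t,\sigma)=\begin{cases}s,&o=1,\\ \chi\bigl((\sigma+a(y))\,t\bigr),&o=0.\end{cases}
\]
This class is finite, and it is the same for all the distributions above.

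\begin{lemma}\label{lem:entropy}
Under each of these distributions, $\Phi$ has entropy $H$.
\end{lemma}

\begin{proof}
Since $\|\phi\circ\varphi_a-\phi\circ\varphi_{a'}\|_{L^2(P_X)}\le\|a-a'\|_{L^2}$, it suffices to cover $\mathcal A$. Let $n=2^k$. If $\delta_k>0$, an element of $\mathcal A_k$ is given by an integer vector of length $n$ with Euclidean norm at most $2\sqrt n$, and so with $\ell_1$ norm at most $2n$. Thus $|\mathcal A_k|\le2^n\binom{3n}{n}\le e^{3n}$. The bound also holds if $\delta_k=0$.

Given $u\in(0,1]$, let $K$ be the largest $k\le L$ with $u<u_k$, or $K=-1$ if there is none. Setting the components with $k>K$ to zero moves an element of $\mathcal A$ by at most $\sum_{k>K}2\delta_k=u_{K+1}\le u$. If $K=-1$, the resulting net has one element. Otherwise it has at most $\exp(3\sum_{k\le K}2^k)\le\exp(6\cdot2^K)\le e^{H(u)}$ elements.
\end{proof}

We next reduce the error of the statistic to a scalar quantity. Given an offline regression, put
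\[
\hat h(y)=\frac{\langle\psi_-,\hat\mu(y)-\psi_+\rangle}{\|\psi_-\|^2},\qquad\text{so that}\qquad\langle\psi_-,\mu-\hat\mu\rangle=\|\psi_-\|^2(\tau U_\theta-\hat h).
\]
The function $\hat h$ depends only on the holdout. We write $x_+=\max\{x,0\}$ for real $x$.

\begin{lemma}\label{lem:reduce}
There are a fixed tensor $F$ with $0<\|F\|\le1$ and a constant $c_2>0$ such that $C_{\varphi_a}=\varrho F/2$ for all $a\in\mathcal A$. Moreover, with $x_a=c_2\int(\sigma+a)U_\theta(\tau U_\theta-\hat h)$,
\[
\E\Bigl[\bigl|\hcirce(\varphi_a)-\circe(\varphi_a)\bigr|\Bigm|\DD\Bigr]\ge\varrho\,(x_a)_++(x_a)_+^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar\psi=\E\psi(Y)$, so that $\langle\bar\psi,\psi(y)\rangle=\bar k$ for all $y$. Put $F=f\otimes\bar\psi\otimes\psi_-$. The residual is $\psi(Z)-\mu(Y)=(Z-\tau U_\theta(Y))\psi_-$. When $O=0$ the encoder output is a function of $Y$, and contributes nothing to $C_{\varphi_a}$. When $O=1$ its feature is $(\phi(1)+\phi(-1))/2+Sf$. By \eqref{eq:S}, $C_{\varphi_a}=\varrho F/2$.

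Since $f$ is odd and $\E[S\mid Y]=0$, we have $\E[f(\varphi_a(X))\mid Y]=\frac{c_1}2(\sigma+a(Y))U_\theta(Y)$. By \eqref{eq:Delta}, $\langle F,\Delta_{\varphi_a}\rangle=x_a$ with $c_2=c_1\bar k\|\psi_-\|^2/2$. Jensen's inequality then gives
\[
\E[\hcirce(\varphi_a)\mid\DD]-\circe(\varphi_a)\ge\|C_{\varphi_a}+\Delta_{\varphi_a}\|^2-\|C_{\varphi_a}\|^2\ge\varrho x_a+x_a^2 .
\]
This proves the claim when $x_a>0$, and otherwise there is nothing to prove.
\end{proof}

\subsection{Flipping the signs on a block}

In this subsection $\theta$ is uniform on $\{\pm1\}^N$, and expectations are over $\theta$ and the holdout. Relative to the uniform law $\pi$ on $(\TT^d\times\{\pm1\})^M$, the holdout has density
\[
\mathcal L_\theta=\prod_{i=1}^M\bigl(1+\tau z_iU_\theta(y_i)\bigr)>0 .
\]
For a block $I$, let $\theta^I$ be $\theta$ with the signs inside $I$ reversed. Define
\[
t_I=\frac{\mathcal L_\theta-\mathcal L_{\theta^I}}{\mathcal L_\theta+\mathcal L_{\theta^I}}\in[-1,1],\qquad t^{(k)}=\sum_{I\in\mathcal I_k}t_I\one_I,\qquad D_I=\int_IU_\theta(\tau U_\theta-\hat h).
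\]
The sum $D=\sum_{I\in\mathcal I_k}D_I$ does not depend on $k$. The point of the next lemma is that the regression cancels from the sum in \eqref{eq:flip}.

\begin{lemma}\label{lem:flip}
For each $k$, $\E\|t^{(k)}\|_{L^2}^2\le2M\tau^22^{-k}$. If an event $\mathcal B$ is determined by $\DD$ and $(t_I^2)_{I\in\mathcal I_k}$, and $\E[\one_{\mathcal B}\|\hat h\|_{L^2}]<\infty$, then
\begin{equation}\label{eq:flip}
\E\Bigl[\one_{\mathcal B}\sum_{I\in\mathcal I_k}(1-t_I)D_I\Bigr]=\tau\kappa\,\E\Bigl[\one_{\mathcal B}\Bigl(1-\int t^{(k)}\Bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Fix $I\in\mathcal I_k$. We average over the pair $\{\theta,\theta^I\}$, and use that squared Hellinger distance is subadditive over products:
\begin{align*}
\E t_I^2&=2^{-N}\sum_\theta\int\frac{(\mathcal L_\theta-\mathcal L_{\theta^I})^2}{2(\mathcal L_\theta+\mathcal L_{\theta^I})}\,d\pi\le2^{-N}\sum_\theta\int\bigl(\sqrt{\mathcal L_\theta}-\sqrt{\mathcal L_{\theta^I}}\bigr)^2d\pi\\
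&\le M\int_I2\Bigl(1-\sqrt{1-\tau^2U_\theta^2}\Bigr)\le2M\tau^22^{-k}.
\end{align*}
Here $U_\theta^2$ does not depend on $\theta$. Averaging over $I$ gives the first claim.

For the second, fix the holdout and apply the involution $\theta\mapsto\theta^I$. It reverses the sign of $t_I$. It leaves $t_{I'}$ unchanged for every other $I'\in\mathcal I_k$, because the factors with $y_i\notin I'$ cancel from $t_{I'}$. It therefore preserves $\one_{\mathcal B}$. It also preserves
\[
(1-t_I)\mathcal L_\theta=\frac{2\mathcal L_\theta\mathcal L_{\theta^I}}{\mathcal L_\theta+\mathcal L_{\theta^I}},
\]
while it reverses the sign of $\int_IU_\theta\hat h$. Hence $\E[\one_{\mathcal B}(1-t_I)\int_IU_\theta\hat h]=0$. Since $D_I=\tau\kappa2^{-k}-\int_IU_\theta\hat h$, summing over $I$ gives \eqref{eq:flip}.
\end{proof}

We now combine these identities over the levels $k$. Let
\[
G_k=\max_{a\in\mathcal A_k}\int a\,U_\theta(\tau U_\theta-\hat h)\ \ge0 .
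\]

\begin{lemma}\label{lem:scales}
For $\tau=c_0r_M$ and every offline regression, $\E[D_++\sum_{k=0}^LG_k]\ge\tau\kappa/16$.
\end{lemma}

\begin{proof}
Put $\gamma_k=2\tau\sqrt M\,2^{-k/2}$. By \eqref{eq:Lambda} and $c_0\le1/44$,
\begin{equation}\label{eq:gamma}
\gamma_k\le\tfrac12\Lambda_12^{-k/2}.
\end{equation}
Choose $K<\infty$ with $\PP(\|\hat h\|_{L^2}\le K)\ge3/4$, and let
\[
\mathcal B_k=\bigl\{\|\hat h\|_{L^2}\le K,\ \|t^{(k)}\|_{L^2}\le\gamma_k\bigr\}.
\]
By Lemma~\ref{lem:flip} and Markov's inequality, $\PP(\mathcal B_k)\ge1/4$. Call a level $k$ \emph{fine} if $2^{k/2}\ge\Lambda_1$. At a fine level, $\int t^{(k)}\le\gamma_k\le1/2$ on $\mathcal B_k$, so \eqref{eq:flip} gives
\begin{equation}\label{eq:fine}
\E\Bigl[\one_{\mathcal B_k}\sum_{I\in\mathcal I_k}(1-t_I)D_I\Bigr]\ge\frac{\tau\kappa}8 .
\end{equation}

If $\Lambda\le1$, level $0$ is fine. It has a single block, and $(1-t_I)D_I\le2D_+$ for this block. So $\E D_+\ge\tau\kappa/16$.

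Suppose now that $\Lambda>1$, so that $\sum_k\omega_k=1$. A level that is not fine has $\omega_k\le\delta_k$. The fine levels therefore have total weight at least $1/2$. Take a fine level with $\delta_k>0$, and consider the step function $-\omega_k\one_{\mathcal B_k}t^{(k)}$. It is bounded by $\omega_k$, and by \eqref{eq:gamma} its $L^2$ norm is at most $\omega_k\gamma_k\le\delta_k/2$. Round its value on each block $I$ to $\delta_k\mathbb Z$, upwards if $D_I\ge0$ and downwards otherwise. Each value moves by at most $\delta_k$, so the result lies in $\mathcal A_k$. By the direction of rounding, $G_k\ge-\omega_k\one_{\mathcal B_k}\sum_It_ID_I$. Hence
\[
\omega_kD_++G_k\ge\omega_k\one_{\mathcal B_k}\sum_{I\in\mathcal I_k}(1-t_I)D_I .
\]
This also holds if $\delta_k=0$, since then $\omega_k=0$. Sum over the fine levels, take expectations and apply \eqref{eq:fine}.
\end{proof}

\subsection{The minimax bounds}

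\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix an offline regression. By \eqref{eq:src} and Lemma~\ref{lem:entropy}, all pairs $(P,\Phi)$ used below lie in $\mathcal M(H)$. We always take $\varrho\le\rho/2$, so every encoder has $\circe\le\rho^2$ by Lemma~\ref{lem:reduce}.

\emph{The holdout terms.} Take $\tau=c_0r_M$ and $\varrho=\rho/2$. Since $\mathcal A$ is a sum of sets,
\[
\max_{a\in\mathcal A}x_a=c_2\,G(\sigma),\qquad G(\sigma)=\sigma D+\sum_kG_k .
\]
We have $G(0)_++G(1)_+\ge D_++\sum_kG_k$, and the law of the holdout does not depend on $\sigma$. By Lemma~\ref{lem:scales}, there are fixed $\theta$ and $\sigma$ under which $\E[G(\sigma)_+]\ge\tau\kappa/32$. For this distribution, Lemma~\ref{lem:reduce} and Jensen's inequality give $\mathcal R_\rho\ge c(\rho\,r_M+r_M^2)$.

\emph{The term $1/B$.} Take $\tau=\varrho=0$, any $\theta$ and $\sigma$, and the encoder $\varphi_0$. Then $\circe(\varphi_0)=0$, and $Z$ is a fair sign independent of $(X,Y)$. Given $\DD$ and all $(x_i,y_i)$, the operator $\hat C_{\varphi_0}$ is a constant plus $B^{-1}\sum_iz_i\,\phi(\varphi_0(x_i))\otimes\psi(y_i)\otimes\psi_-$. Since $\|\phi(\cdot)\|=1$ and $\|\psi(y)\|^2\ge\bar k$,
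\[
\mathcal R_\rho\ge\E\|\hat C_{\varphi_0}\|^2\ge\bar k\|\psi_-\|^2/B .
\]

\emph{The term $\rho/\sqrt B$.} If $\rho\le B^{-1/2}$, this is covered by the previous case. Otherwise keep $\tau=0$, $\theta$, $\sigma$ and $\varphi_0$, and compare $\varrho=\rho/2$ with $\varrho'=\varrho-1/(4\sqrt B)\ge0$. The holdout has the same law in both cases. A mini-batch point differs only through the sign $SZ$, which is independent of $(O,Y,Z)$ and has mean $\varrho$ or $\varrho'$. The Kullback-Leibler divergence per point is at most $(\varrho-\varrho')^2/(1-\varrho'^2)\le1/(12B)$. By Pinsker's inequality, the two laws of all the data are within total variation distance $1/2$. The two values of $\circe(\varphi_0)$ differ by
\[
\tfrac14\|F\|^2(\varrho^2-\varrho'^2)\ge\frac{\|F\|^2\rho}{32\sqrt B}.
\]
For any statistic, the two expected absolute errors sum to at least half of this difference. So $\mathcal R_\rho\ge c\rho/\sqrt B$ under one of the two laws.

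The supremum over $\mathcal M(H)$ is at least the average of these three bounds. Since $\rho\varepsilon_*+\varepsilon_*^2\le\rho\,r_M+2r_M^2+2/B+\rho/\sqrt B$, the lower bound follows. For the last statement, apply Theorem~\ref{th:upper} with $\alpha\in(p,\min\{\beta,1\})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
Note that $M\eta_M^2=\eta_M^{-2p/\beta}\ge1$. We use the distributions of Appendix~\ref{app:dist} with different values of $N$ and $\tau$. Let $N=2^L$ be the smallest power of $2^d$ with $N\ge C_1M\eta_M^2$, where $C_1\ge1$ is so large that
\[
\sqrt{2/C_1}\,\bigl(\kappa+\sqrt{C_0}/\|\psi_-\|\bigr)\le\kappa/2 .
\]
By \eqref{eq:src}, (SRC) holds for $\tau=c_3\eta_M$ with a small constant $c_3\in(0,1/2]$ depending on $C_1$. The proofs of Lemmas~\ref{lem:reduce} and~\ref{lem:flip} do not use the particular values of $N$ and $\tau$.

By assumption, $\E\|\tau U_\theta-\hat h\|_{L^2}^2\le C_0\eta_M^2/\|\psi_-\|^2$. We may therefore apply Lemma~\ref{lem:flip} at level $L$ with $\mathcal B$ the whole space. It gives $\E\|t^{(L)}\|_{L^2}^2\le2c_3^2/C_1$ and, by Cauchy-Schwarz,
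\begin{align*}
\E D&=\tau\kappa\Bigl(1-\E\int t^{(L)}\Bigr)+\E\int t^{(L)}U_\theta(\tau U_\theta-\hat h)\\
&\ge\tau\kappa-\tau\sqrt{2/C_1}\,\bigl(\kappa+\sqrt{C_0}/\|\psi_-\|\bigr)\ \ge\ \tau\kappa/2 .
\end{align*}
So $\E D_+\ge\tau\kappa/2$ under some fixed $\theta$. Take $\sigma=1$, $\varrho=\rho/2$ and the encoder $\varphi_0$, for which $x_0=c_2D$. Lemma~\ref{lem:reduce} and Jensen's inequality give the claim.
\end{proof}

\end{document}
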